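\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ox}{\overline{x}}
\newcommand{\hx}{\hat{\xi}}
\newcommand{\br}{\bar r}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\sffamily\LARGE Exact Step Size Ranges for Three-Operator Splitting with Nesterov Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which step sizes $\gamma$ Nesterov's inertia accelerates the unrelaxed three-operator splitting method, when one term is an arbitrary convex function and the other two are commuting quadratics. We prove dimension-free $\mathcal O(1/n^2)$ rates, and we give matching examples of exponential divergence. For forward-Douglas-Rachford splitting, with a smooth term whose extreme curvatures are $\mu$ and $L$, the exact range is $1/(2\mu)\le\gamma\le 4/(3L)$. In particular, small steps fail. For Douglas-Rachford splitting with an $L$-smooth quadratic, the exact range is $\gamma L\le(1+\sqrt5)/2$. The proof rests on an energy that compares iterates two steps apart.
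\end{abstract}

\section{Introduction}

We study the following instance of three-composite convex minimization.

\begin{problem}[Three-composite minimization with quadratic terms]\label{prob}
Let $f\colon\RR^d\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex. Suppose that, in some orthonormal coordinates,
\[
g(x)=\sum_{i=1}^d g_i(x^i),\qquad h(x)=\sum_{i=1}^d h_i(x^i).
\]
Here $h_i$ has constant second derivative $q_i\ge0$. The function $g_i$ either has constant second derivative $b_i\ge0$, or is the indicator function of a point, in which case we set $b_i=+\infty$. The problem is to minimize $F=f+g+h$.

\noindent\textbf{Assumption.} The inclusion $0\in\partial f(x)+\partial g(x)+\nabla h(x)$ has a solution.
\end{problem}

No structure is imposed on $f$. Problem~\ref{prob} contains the Douglas-Rachford template in which $h=0$ and $g$ is any convex quadratic, possibly restricted to an affine subspace. The lasso and convex quadratic programming are examples. It also contains the forward-Douglas-Rachford template \cite{BA} with a quadratic smooth term, and hence the projection onto the intersection of an affine subspace and a convex set.

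Cevher, V\~u and Yurtsever \cite{CVY} added inertia to the three-operator splitting of Davis and Yin \cite{DY}, and called the method IFDR. For Nesterov's inertia, no relaxation and an indicator function $g$, they state an $\mathcal O(1/n^2)$ rate for all $\gamma\le1/L$, where $L$ is the Lipschitz constant of $\nabla h$ \cite[Theorem~3]{CVY}. That statement assumes that a certain series built from the iterates is finite, which is checked in one example at $\gamma=1/L$. This suggests a question: \emph{given $g$ and $h$, for which $\gamma$ is this method accelerated for every $f$, with no hypothesis on the iterates?}

Some sufficient conditions are known. If $h=\frac L2\|\cdot-z\|^2$ and $\gamma=1/L$, the method is FISTA \cite{BT,CD} on a dual problem, as in \cite{BT2,CP}. The closest result is due to Patrinos, Stella and Bemporad \cite{PSB}. For $h=0$, an $L$-smooth quadratic $g$ and $\gamma<1/L$, they view Douglas-Rachford splitting as a scaled gradient method on a convex envelope. They obtain the rate $\mathcal O(1/n^2)$ with the relaxation parameter $(1-\gamma L)/(1+\gamma L)$, which vanishes as $\gamma L\to1$. Related work includes the fast ADMM of \cite{GOSB}, a conjecture for nonquadratic terms in \cite{AZ}, and the different accelerated three-operator schemes of \cite{SCR}. On the negative side, Poon and Liang \cite{PL} observed that inertia can fail when the iterates spiral.

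We answer the question for both templates above. The unrelaxed Douglas-Rachford method is accelerated up to $\gamma L=(1+\sqrt5)/2$ and no further. The forward-Douglas-Rachford method is accelerated exactly when $\gamma$ times the Hessian of $h$ on the constraint subspace has its spectrum in $[1/2,4/3]$. Both ranges include step sizes at which the splitting operator can have nonreal eigenvalues, so that it is not a gradient step in any metric. The number $4/3$ is the familiar stability limit of Nesterov's method on quadratics. We are not aware of earlier occurrences of the other thresholds, or of convergence results on these full ranges.

Section~\ref{s:pre} fixes the notation and states four lemmas. Section~\ref{s:alg} recalls the algorithm and proves the rates. Section~\ref{s:sharp} constructs the divergent examples, and Section~\ref{s:app} deduces the exact ranges.

\section{Notation \& Preliminaries}\label{s:pre}

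\textbf{Dual objective.} With $^*$ denoting convex conjugation, we set $\Psi(u)=f^*(u)+(g+h)^*(-u)$.

\textbf{Splitting operator.} For $\gamma>0$, let
\[
T=\Id-\prox_{\gamma g}+\prox_{\gamma f}\circ\,(2\prox_{\gamma g}-\Id-\gamma\nabla h\circ\prox_{\gamma g}).
\]
By the Assumption, $T$ has a fixed point $w^\star$ \cite[Lemma~2.2]{DY}. Set $x^\star=\prox_{\gamma g}w^\star$ and $u^\star=(x^\star-w^\star)/\gamma-\nabla h(x^\star)$. Then $u^\star\in\partial f(x^\star)$ and $-u^\star\in\partial(g+h)(x^\star)$. Hence $x^\star$ minimizes $F$ and $u^\star$ minimizes $\Psi$.

\textbf{Flat and fixed coordinates.} The coordinate $i$ is \emph{flat} if $b_i=q_i=0$, and \emph{fixed} if $b_i=+\infty$.

\textbf{Inertia and weights.} We fix a real number $t\ge2$ and set
\[
\tau_n=\frac{n-1}{n+t},\qquad A_n=(n+t)(n+t+2).
\]
This is the inertia used in \cite[Theorem~3]{CVY}. For a sequence $(\xi_n)$ of numbers or vectors, we write
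\[
m_n=\xi_n-\xi_{n-1},\qquad \hx_n=\xi_n+\tau_nm_n,\qquad z_n=2\xi_n+(n+t-3)m_n.
\]
The letter $C$ denotes positive constants that depend only on $t$.

\textbf{Symbol.} The symbol of a quadratic form $\Phi(Y)=\sum_{l,l'=0}^4\Phi_{ll'}Y^lY^{l'}$ on $\RR^5$ is
\[
\widehat\Phi(\omega)=\sum_{l,l'}\Phi_{ll'}\cos((l-l')\omega).
\]
Thus the product of the linear forms $\sum_lp_lY^l$ and $\sum_lp'_lY^l$ has the symbol $\re\big(p(\zeta)\overline{p'(\zeta)}\big)$, where $p(\zeta)=\sum_lp_l\zeta^l$, $p'(\zeta)=\sum_lp'_l\zeta^l$ and $\zeta=e^{-\mathrm i\omega}$.

\textbf{Telescoping form.} For a quadratic form $S$ on $\RR^4$, we set
\[
\Delta S(Y)=S(Y^0,\dots,Y^3)-S(Y^1,\dots,Y^4).
\]

\begin{lemma}[Fej\'er--Riesz, see {\cite[Section~1.2]{Sz}}]\label{l:FR}
A nonnegative cosine polynomial of degree at most $m$ that is not identically zero equals $|N(e^{\mathrm i\omega})|^2$ for some real polynomial $N$ of degree at most $m$ with no zero in the open unit disc.
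\end{lemma}

\begin{lemma}\label{l:tel}
Let $\Phi$ be a quadratic form on $\RR^5$. If $\widehat\Phi=0$, then $\Phi=\Delta S$ for some $S$. If $\widehat\Phi\ge0$, then $\Phi\ge\Delta S$ for some $S$. In both cases one can take $\|S\|\le C\|\Phi\|$.
\end{lemma}

\begin{proof}
Each monomial $Y^lY^{l+l'}$ differs from $Y^0Y^{l'}$ by a telescoping form, and a combination of the latter monomials is determined by its symbol. This proves the first claim. For the second, use Lemma~\ref{l:FR} to subtract from $\Phi$ the square of a linear form with the same symbol. The coefficients of that square are bounded by Parseval's identity.
\end{proof}

The next lemma expresses the known link between Nesterov's method and Gegenbauer polynomials \cite{Ki}.

\begin{lemma}\label{l:gen}
Let $\Lambda\in\mathbb C$, $\xi_0=\xi_1=1$ and $\xi_{n+1}=\Lambda\hx_n$. If $1-2\Lambda s+\Lambda s^2=0$ for some $s$ with $|s|<1$, then $\limsup_n|\xi_n|^{1/n}>1$.
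\end{lemma}

\begin{proof}
Set $c_n=\binom{n+t}{n}\xi_{n+1}$ and $c_{-1}=0$. Then
\[
nc_n=\Lambda\big((2n+t-1)c_{n-1}-(n+t-1)c_{n-2}\big).
\]
Hence $G(s)=\sum_{n\ge0}c_ns^n$ solves $(1-2\Lambda s+\Lambda s^2)G'=(t+1)\Lambda(1-s)G$, so that $G(s)=(1-2\Lambda s+\Lambda s^2)^{-(t+1)/2}$. The radius of convergence is therefore less than $1$, while the binomial coefficients grow only polynomially.
\end{proof}

The last lemma is our main tool. It is proved in Section~\ref{s:key}. Define the compact set
\[
\Omega=\{(r,\kappa)\mid 0\le r\le1,\ \ \kappa\le1,\ \ \kappa r(1+r)\le1,\ \ \kappa(16-9r)\ge-1\}.
\]
On $\Omega$ we have
\begin{equation}\label{e:kr}
\kappa r\le\min\{r,1/(1+r)\}\le2/3.
\end{equation}

\begin{lemma}\label{l:key}
There exist $n_0\ge3$ and $C$, depending only on $t$, with the following property. Let $(r,\kappa)\in\Omega$, let $(\xi_n)$ be any real sequence, and set
\[
\alpha_n=\xi_{n+1}-(1-r)\hx_n,\qquad \beta_n=\xi_{n+1}-\kappa r\hx_n,\qquad \sigma_n=(\xi_n,\dots,\xi_{n-3}).
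\]
Then there are numbers $V_n$ such that, for all $n\ge n_0$,
\begin{gather}
V_{n+1}-V_n\le\alpha_n(A_n\beta_n-A_{n-2}\beta_{n-2}),\label{e:diss}\\
C^{-1}\big(z_n^2+rn^2\|\sigma_n\|^2\big)\le V_n\le Cn^2\|\sigma_n\|^2.\label{e:coer}
\end{gather}
\end{lemma}

\section{Algorithm \& Convergence}\label{s:alg}

Algorithm~\ref{alg} is the method of \cite{CVY} with relaxation parameter $1$. Its dual iterate is
\[
u_n=(2x_n-w_n-y_n)/\gamma-\nabla h(x_n)\in\partial f(y_n).
\]

\begin{algorithm}[H]
\caption{IFDR with Nesterov inertia}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\ox_0=\ox_1\in\RR^d$, $\gamma>0$, $t\ge2$.
\FOR{$n=1,2,\ldots$}
\STATE $w_n=\ox_n+\tau_n(\ox_n-\ox_{n-1})$
\STATE $x_n=\prox_{\gamma g}w_n$
\STATE $y_n=\prox_{\gamma f}(2x_n-w_n-\gamma\nabla h(x_n))$
\STATE $\ox_{n+1}=w_n+y_n-x_n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:rate}
Apply Algorithm~\ref{alg} to Problem~\ref{prob}, and set $R=\|\ox_1-w^\star\|$. The following hold for all $n\ge1$, with $C$ depending only on $t$.
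\begin{enumerate}[(i)]
\item Suppose that, for every $i$, we have $\gamma q_i\le1$ and
\begin{equation}\label{P}\tag{P}
b_i<+\infty,\qquad\gamma b_i(\gamma b_i+\gamma q_i-1)\le1.
\end{equation}
Then
\[
F(y_n)-F(x^\star)\le\frac{CR^2}{\gamma n^2}.
\]
\item Suppose that, for every $i$ with $b_i<+\infty$,
\begin{align}
(1-\gamma q_i)(2+\gamma b_i)&\le(1+\gamma b_i)^2,\label{D1}\tag{D1}\\
(\gamma q_i-1)(7+16\gamma b_i)&\le1+\gamma b_i.\label{D2}\tag{D2}
\end{align}
Then
\[
\Psi(u_n)-\Psi(u^\star)\le\frac{CR^2}{\gamma n^2},\qquad \|x_n-x^\star\|^2+\|y_n-x^\star\|^2\le\frac{CR^2}{n^2}.
\]
\end{enumerate}
In both cases, $\|\ox_n-w^\star\|\le CR$ and $\|x_n-y_n\|\le CR/n$.
\end{theorem}

\begin{remark}
Equality is allowed in every condition, and the constant does not deteriorate there. Condition \eqref{D2} is automatic when $\gamma q_i\le1$.
\end{remark}

\begin{remark}
The usual analysis of Nesterov's method compares iterate $n$ with iterate $n-1$ and with a solution. We use iterate $n-2$ in place of $n-1$. In the language of control theory, this is a choice of Zames--Falb multiplier \cite{ZF}. The use of such multipliers to analyze optimization methods is due to \cite{LRP}. Here the inertia varies with $n$, and the symbol of the limiting inequality has zeros. For this reason, the proof of Lemma~\ref{l:key} must go one order further in $1/n$.
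\end{remark}

\subsection{Proof of Theorem~\ref{t:rate}}

Set
\[
j_i=\frac{\gamma b_i}{1+\gamma b_i},\qquad a_i=\frac{1-\gamma q_i}{1+\gamma b_i},
\]
with $(j_i,a_i)=(1,0)$ on a fixed coordinate. Let $\xi_n=\ox_n-w^\star$, so that $\hx_n=w_n-w^\star$. Let $e_n=y_n-x^\star$ and $v_n=\gamma(u_n-u^\star)$. Since $\prox_{\gamma g}$ is affine with linear part $\diag(1-j_i)$, the algorithm gives, in each coordinate,
\begin{equation}\label{e:red}
(x_n-x^\star)^i=(1-j_i)\hx^i_n,\qquad e^i_n=\xi^i_{n+1}-j_i\hx^i_n,\qquad -v^i_n=\xi^i_{n+1}-a_i\hx^i_n.
\end{equation}
We now choose $(r_i,\kappa_i)\in\Omega$ for each $i$. We write $\alpha_n$ and $\beta_n$ for the vectors whose coordinates are then given by Lemma~\ref{l:key}.

(i): Take
\[
r_i=1-a_i=\frac{\gamma(b_i+q_i)}{1+\gamma b_i},\qquad \kappa_i=\frac{b_i}{b_i+q_i},
\]
with $\kappa_i=0$ on a flat coordinate. Then $r_i,\kappa_i\in[0,1]$ and $\kappa_ir_i=j_i$, and \eqref{P} reads $\kappa_ir_i(1+r_i)\le1$. So $(r_i,\kappa_i)\in\Omega$, $\alpha_n=-v_n$ and $\beta_n=e_n$. Set
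\[
\varphi_n=\gamma\big(f(y_n)-f(x^\star)-\scal{u^\star}{y_n-x^\star}\big).
\]
Since \eqref{P} implies $\gamma b_i\le2$, we have $\gamma(b_i+q_i)\le3r_i$. Therefore
\begin{equation}\label{e:gapP}
\gamma\big(F(y_n)-F(x^\star)\big)=\varphi_n+\frac12\sum_i\gamma(b_i+q_i)(e^i_n)^2\le\varphi_n+\frac32\sum_ir_i(\beta_n^i)^2.
\end{equation}

(ii): Take $r_i=1-j_i$ and $\kappa_i=1-\gamma q_i$, with $\kappa_i=0$ on a fixed coordinate. Then $\kappa_ir_i=a_i$, and \eqref{D1}--\eqref{D2} are the last two inequalities defining $\Omega$. Now $\alpha_n=e_n$ and $\beta_n=-v_n$. Set
\[
\varphi_n=\gamma\big(f^*(u_n)-f^*(u^\star)-\scal{x^\star}{u_n-u^\star}\big).
\]
By \eqref{e:kr}, $1/(\gamma(b_i+q_i))=r_i/(1-\kappa_ir_i)\le3r_i$. Therefore
\begin{equation}\label{e:gapD}
\gamma\big(\Psi(u_n)-\Psi(u^\star)\big)=\varphi_n+\frac12\sum_i\frac{(v^i_n)^2}{\gamma(b_i+q_i)}\le\varphi_n+\frac32\sum_ir_i(\beta^i_n)^2.
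\end{equation}

The rest of the proof covers both cases. The subgradient inequality, for $f$ in (i) and for $f^*$ in (ii), gives
\[
0\le\varphi_n\le-\scal{\alpha_n}{\beta_n},\qquad \varphi_n-\varphi_{n-2}\le-\scal{\alpha_n}{\beta_n-\beta_{n-2}}.
\]
Adding these with the weights $A_n-A_{n-2}$ and $A_{n-2}$, we obtain
\[
A_n\varphi_n-A_{n-2}\varphi_{n-2}\le-\scal{\alpha_n}{A_n\beta_n-A_{n-2}\beta_{n-2}}.
\]
By \eqref{e:diss}, the energy
\[
\mathcal E_n=A_{n-1}\varphi_{n-1}+A_{n-2}\varphi_{n-2}+\sum_iV^i_n
\]
is nonincreasing for $n\ge n_0$.

Since $\prox_{\gamma f}$ is non-expansive, $\|e_n\|\le\max_i|a_i-j_i|\,\|\hx_n\|\le2\|\hx_n\|$. Hence $\|\xi_{n+1}\|\le3\|\hx_n\|$. For $n\le n_0+1$, it follows that $\|\xi_{n}\|\le CR$ and $\varphi_n\le CR^2$. In particular $\mathcal E_{n_0}\le CR^2$. With \eqref{e:coer}, we conclude that for all $n\ge1$,
\begin{equation}\label{e:bounds}
\varphi_n\le CR^2/n^2,\qquad\sum_ir_i(\xi^i_n)^2\le CR^2/n^2,\qquad\|z_n\|\le CR.
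\end{equation}
The rates for $F$ and $\Psi$ follow from \eqref{e:gapP} and \eqref{e:gapD}.

Next, $(n+t-1)\xi_n=(n+t-3)\xi_{n-1}+z_n$, so $\xi_n$ is a convex combination of $\xi_{n-1}$ and $z_n/2$. Thus $\|\xi_n\|\le CR$, and the definition of $z_n$ gives $\|m_n\|\le CR/n$. Since $y_n-x_n=m_{n+1}-\tau_nm_n$, we get $\|x_n-y_n\|\le CR/n$. Finally, in case (ii), \eqref{e:red} and \eqref{e:bounds} give $\|x_n-x^\star\|^2\le\sum_ir_i(\hx_n^i)^2\le CR^2/n^2$. \qed

\subsection{Proof of Lemma~\ref{l:key}}\label{s:key}

Write $k=n+t$, $\varepsilon=t-2\ge0$ and $\br=1-r$. All estimates below are uniform on $\Omega$, and hold once $n$ exceeds a number that depends only on $t$. The right-hand side of \eqref{e:diss} equals $\br G_n+rU_n$, where
\begin{align*}
G_n&=(\xi_{n+1}-\hx_n)(A_n\xi_{n+1}-A_{n-2}\xi_{n-1}),\\
U_n&=\xi_{n+1}(A_n\xi_{n+1}-A_{n-2}\xi_{n-1})-\kappa\alpha_n(A_n\hx_n-A_{n-2}\hx_{n-2}).
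\end{align*}

\textbf{Step 1: the term $G_n$.} Since $z_{n+1}=2\xi_n+km_{n+1}$, we have
\[
G_n=(z_{n+1}-z_n+\varepsilon m_n)(z_{n+1}+z_n+2m_{n+1}+m_n).
\]
Set $\Gamma_n=z_n^2+\frac12\big(3k-\varepsilon(k+1)\big)m_n^2+2\varepsilon\xi_{n-1}^2$. Expanding the product gives
\begin{align*}
G_n=\Gamma_{n+1}-\Gamma_n&+\tfrac{k-6}2(m_{n+1}-m_n)^2+\tfrac{\varepsilon(k+2)}2(m_{n+1}+m_n)^2\\
&+\tfrac32m_{n+1}^2+\big(6-\tfrac{3\varepsilon}2\big)m_n^2.
\end{align*}
As $2m_n^2\le(m_{n+1}-m_n)^2+(m_{n+1}+m_n)^2$, we deduce that
\begin{equation}\label{e:G}
G_n\ge\Gamma_{n+1}-\Gamma_n+D_n,
\end{equation}
where
\[
D_n=\big(\tfrac k2-3-\varepsilon\big)(m_{n+1}-m_n)^2+\tfrac{\varepsilon k}2(m_{n+1}+m_n)^2\ge0.
\]
Moreover, $(k-1)m_n=z_n-2\xi_{n-1}$ gives $m_n^2\le(2z_n^2+8\xi_{n-1}^2)/(k-1)^2$. Hence
\begin{equation}\label{e:Gamma}
\Gamma_n\ge(1-C/k)z_n^2.
\end{equation}

\textbf{Step 2: expansion in $1/k$.} Set $\eta_n=k\xi_{n+1}$ and $W_n=k\hx_n$, and let
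\[
Y_n=(\eta_n,\dots,\eta_{n-4}),\qquad X_n=(\eta_{n-1},\dots,\eta_{n-4}).
\]
Note that $\Delta S(Y_n)=S(X_{n+1})-S(X_n)$. We have the exact formulas
\begin{align*}
U_n&=\eta_n\big((1+\tfrac2k)\eta_n-\eta_{n-2}\big)-\kappa(\eta_n-\br W_n)\big((1+\tfrac2k)W_n-W_{n-2}\big),\\
W_n&=\big(2-\tfrac{t-1}{k-1}\big)\eta_{n-1}-\big(1-\tfrac{t-1}{k-2}\big)\eta_{n-2}.
\end{align*}
Hence there are quadratic forms $\Phi_0,\Phi_1,\Phi_2$, polynomial in $(r,\kappa)$, such that
\begin{align*}
U_n&=\Phi_0(Y_n)+k^{-1}\Phi_1(Y_n)+\mathcal O(k^{-2}\|Y_n\|^2),\\
D_n&=k^{-1}\Phi_2(Y_n)+\mathcal O(k^{-2}\|Y_n\|^2).
\end{align*}
To compute their symbols, put
\[
c=\cos\omega,\qquad\Pi=1-\zeta^2,\qquad K=2\zeta-\zeta^2,\qquad K_1=-(t-1)\zeta(1-\zeta).
\]
Then
\begin{align*}
\widehat\Phi_0&=\re\big[\Pi\big(1-\kappa(1-\br\overline K)K\big)\big],\\
\widehat\Phi_1&=2\re\big[1-\kappa(1-\br\overline K)K\big]-\kappa\re\big[\Pi\big(K_1-2\br\re(\overline KK_1)\big)\big],\\
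\widehat\Phi_2&=\tfrac12|1-\zeta|^4+\tfrac\varepsilon2|\Pi|^2.
\end{align*}
Using $\Pi=2\mathrm i\zeta\sin\omega$, $|K|^2=5-4c$ and $\re(\overline KK_1)=-3(t-1)(1-c)$, we find
\begin{align*}
\widehat\Phi_0&=2P(\omega)\sin^2\omega,\qquad P(\omega)=1+\kappa\big[(2c-2+r)^2-r(1+r)\big],\\
\widehat\Phi_1&=2\big[1-\kappa(1+2c-2c^2)+\kappa\br(5-4c)\big]\\
&\qquad+2\kappa(t-1)\big[1+2c-4c^2-6\br(1-c)\big]\sin^2\omega,\\
\widehat\Phi_2&=2(1-c)\big[(t-1)(1+c)-2c\big].
\end{align*}
The bracket in $P$ attains its minimum $-r(1+r)$ only at $c=1-r/2$, and its maximum $16-9r$ only at $c=-1$. By the definition of $\Omega$, it follows that $P\ge0$.

\textbf{Step 3: proof of \eqref{e:diss}.} Let $\chi=\br/\max\{r,1/2\}$, so that $r\chi\le\br$. We claim that $\widehat\Phi_1+\chi\widehat\Phi_2>0$ wherever $\widehat\Phi_0=0$. Recall that $\widehat\Phi_2\ge0$. There are three cases.
\begin{enumerate}[(a)]
\item If $c=1$, then $\widehat\Phi_1=2(1-\kappa r)>0$ by \eqref{e:kr}.
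\item If $c=-1$, then $\widehat\Phi_1=2(1+\kappa(12-9r))>0$, because $\kappa(16-9r)\ge-1$.
\item Otherwise $P=0$ and $|c|<1$. Then $\kappa r(1+r)=1$ and $c=1-r/2$. Since $\kappa\le1$, we have $r>1/2$ and $\chi=\br/r$. Substitution gives
\[
\widehat\Phi_1=\frac{2c+(t-1)(1+c)(2r^2-1)}{1+r},\qquad\chi\widehat\Phi_2=(1-r)\big[(t-1)(1+c)-2c\big].
\]
The sum is $r^2\big[(t-1)(1+c)+2c\big]/(1+r)>0$.
\end{enumerate}
By compactness, there are $c_0,c_1>0$, depending only on $t$, such that
\begin{equation}\label{e:pos}
\widehat\Phi_1+\chi\widehat\Phi_2+c_1\widehat\Phi_0\ge5c_0\qquad\text{on }\Omega\times[0,2\pi].
\end{equation}

By Lemma~\ref{l:FR}, $P(\omega)=|N(e^{\mathrm i\omega})|^2$, where $N(s)=N_0+N_1s+N_2s^2$ has no zero in the open unit disc. We let polynomials of degree at most two act on sequences by
\[
(N\delta)_n=N_0\delta_{n-2}+N_1\delta_{n-1}+N_2\delta_n.
\]
Set $\delta_n=\eta_n-\eta_{n-2}$. The form $\Theta(Y_n)=\frac12(N\delta)_n^2$ has the symbol $\widehat\Phi_0$, and $\|\cdot\|^2$ has the symbol $5$. By Lemma~\ref{l:tel} and \eqref{e:pos}, there are uniformly bounded forms $S_0,S_1$ with
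\begin{equation}\label{e:S}
\Phi_0=\Theta+\Delta S_0,\qquad\Phi_1+\chi\Phi_2+c_1\Theta\ge c_0\|\cdot\|^2+\Delta S_1.
\end{equation}
Define
\[
V_n=\br\,\Gamma_n+rS_0(X_n)+rk^{-1}S_1(X_n).
\]
From \eqref{e:G}, \eqref{e:S} and $\br D_n\ge r\chi D_n$, we get
\[
\br G_n+rU_n-(V_{n+1}-V_n)\ge r\Big[\Big(1-\frac{c_1}k\Big)\Theta(Y_n)+\Big(\frac{c_0}k-\frac C{k^2}\Big)\|Y_n\|^2\Big]\ge0.
\]

\textbf{Step 4: proof of \eqref{e:coer}.} The upper bound is clear. For the lower bound, we first show that every $X=(\eta_{-1},\dots,\eta_{-4})\in\RR^4$ satisfies
\begin{equation}\label{e:S0}
\br(\eta_{-1}-\eta_{-2})^2+rS_0(X)\ge C^{-1}\big((\eta_{-1}-\eta_{-2})^2+r\|X\|^2\big).
\end{equation}
This is trivial for $r=0$, so let $r>0$. Put $E(s)=\br-2\br s+s^2$, and extend $X$ to an auxiliary sequence by requiring $(E\eta)_n=0$ for $n\ge0$. The roots of $E$ have modulus $\sqrt{\br}<1$, so this sequence decays geometrically. With $\delta_n=\eta_n-\eta_{n-2}$ as before, we have, for $n\ge0$,
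\[
0=(E\eta)_n\delta_n=\br\big((\eta_n-\eta_{n-1})^2-(\eta_{n-1}-\eta_{n-2})^2\big)+r\eta_n\delta_n.
\]
The product $\eta_n\delta_n$ equals $\frac12(\eta_n^2-\eta_{n-2}^2+\delta_n^2)$. It also equals $\Phi_0(Y_n)=\Theta(Y_n)+\Delta S_0(Y_n)$, because
\[
\Phi_0(Y_n)=\eta_n\delta_n-\kappa(E\eta)_n(2\delta_{n-1}-\delta_{n-2}).
\]
Summing over $n\ge0$ with each of the two expressions gives
\begin{align}
\br(\eta_{-1}-\eta_{-2})^2+\frac r2(\eta_{-1}^2+\eta_{-2}^2)&=\frac r2\sum_{n\ge0}\delta_n^2,\label{e:sum1}\\
\br(\eta_{-1}-\eta_{-2})^2+rS_0(X)&=\frac r2\sum_{n\ge0}(N\delta)_n^2.\label{e:sum2}
\end{align}

To compare the two sums, consider the linear map of $\RR^6$
\[
(\delta_{n-2},\dots,\delta_{n+3})\mapsto\big((N\delta)_n,\dots,(N\delta)_{n+3},(E\delta)_{n+2},(E\delta)_{n+3}\big).
\]
It is block triangular, and its determinant is, up to sign, $N_0^2$ times the product of the values of $N$ at the two roots of $E$. This is nonzero on all of $\Omega$. Indeed, $N$ has no zero in the open unit disc, which contains $0$ and, when $r>0$, the roots of $E$. When $r=0$, both roots equal $1$, and $N(1)^2=1-\kappa r\ge1/3$ holds throughout $\Omega$. This last bound and Hurwitz's theorem also show that the admissible triples $(r,\kappa,N)$ form a compact set. So the inverse of the map is uniformly bounded.

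Since $(E\delta)_n=0$ for $n\ge2$, we obtain $\delta_{n-2}^2\le C\sum_{l=0}^3(N\delta)_{n+l}^2$ for all $n\ge0$. Thus
\[
\sum_{n\ge-2}\delta_n^2\le C\sum_{n\ge0}(N\delta)_n^2.
\]
By \eqref{e:sum1} and \eqref{e:sum2}, the left-hand side of \eqref{e:S0} is at least
\[
C^{-1}\Big(\br(\eta_{-1}-\eta_{-2})^2+\frac r2\big(\eta_{-1}^2+\eta_{-2}^2+\delta_{-1}^2+\delta_{-2}^2\big)\Big).
\]
This proves \eqref{e:S0}.

We return to the original sequence. Let $X_n'$ be $X_n$ with its second entry $(k-2)\xi_{n-1}$ replaced by $(k-3)\xi_{n-1}$. The first two entries of $X_n'$ differ by $z_n$, and $\|X'_n-X_n\|\le C\|X_n\|/k$. Applying \eqref{e:S0} to $X_n'$ and using \eqref{e:Gamma}, we get
\[
V_n\ge(C^{-1}-C/k)\big(z_n^2+r\|X_n\|^2\big).
\]
Since $\|X_n\|\ge(k-4)\|\sigma_n\|$, this proves \eqref{e:coer}. \qed

\section{Divergence}\label{s:sharp}

Theorem~\ref{t:rate} holds for every convex $f$. We now show that a line is enough to make the method fail beyond the thresholds.

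\begin{theorem}\label{t:div}
Let $g$ and $h$ be as in Problem~\ref{prob}, and let $\gamma>0$ and $t\ge2$. Suppose that one of the following holds:
\begin{enumerate}[(a)]
\item Some coordinate is fixed, and \eqref{D1} fails for some $i$ with $b_i<+\infty$.
\item Some coordinate is flat, and \eqref{P} fails for some $i$ with $\gamma q_i\le1$.
\item $3(\gamma q_i-1)>1+\gamma b_i$ for some $i$.
\end{enumerate}
Then there is a function $f$, the sum of a linear function and the indicator function of a line, such that the Assumption holds and
\[
\limsup_{n\to\infty}\|x_n-y_n\|^{1/n}>1
\]
for every initial point outside a proper affine subspace of $\RR^d$.
\end{theorem}

\begin{proof}
Take any $w^\star$, and define $x^\star$ and $u^\star$ by the formulas of Section~\ref{s:pre}. Given a line $\ell$ through the origin, let $f=\iota_{x^\star+\ell}+\scal{u^\star}{\cdot}$. Then $w^\star$ is a fixed point of $T$, so the Assumption holds. By \eqref{e:red}, $\xi_{n+1}=T_\ell\hx_n$, where
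\[
T_\ell=(\Id-P_\ell)\diag(j_i)+P_\ell\diag(a_i)
\]
and $P_\ell$ is the orthogonal projector onto $\ell$.

It suffices to choose $\ell$ so that $T_\ell$ has an eigenvalue $\Lambda$ as in Lemma~\ref{l:gen}. Indeed, the real or the imaginary part of an eigenvector then gives an orbit with $\limsup\|\xi_n\|^{1/n}>1$. Since $m_{n+1}=\tau_nm_n+y_n-x_n$, the same is true of $\|x_n-y_n\|$. The vectors $\xi_1$ for which this growth fails form a linear subspace, which is therefore proper.

(a): Set $r=1-j_i$ and $a=a_i$. Then $a,r\in\left]0,1\right]$ and $a(1+r)>1$. In the plane spanned by the $i$th axis and a fixed axis, let $\ell$ make the angle $\theta$ with the $i$th axis. This plane is invariant. The restriction of $T_\ell$ to it is $B=(\Id-P_\ell)\diag(1-r,1)+P_\ell\diag(a,0)$, and
\begin{equation}\label{e:trdet}
\operatorname{tr}B=1-r+(r+a)\cos^2\theta,\qquad\det B=a\cos^2\theta.
\end{equation}
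Choose $\tan^2\theta=ar$, and set $\nu=(r^2+1+r-1/a)^{1/2}>r$. For $M\in\mathbb C$, \eqref{e:trdet} gives
\[
\det\big(\Id-(1-M^2)B\big)=\frac a{1+ar}\big((M^2+r)^2-\nu^2M^2\big).
\]
Let $M$ be a root of $M^2-\nu M+r$. It is nonreal, because $\nu^2\le r^2+r<4r$. Hence $s=1-M$ satisfies $|s|^2=1-\nu+r<1$. Since $2s-s^2=1-M^2$, the number $\Lambda=1/(2s-s^2)$ is the required eigenvalue.

(b): Set $r=1-a_i$ and $a=j_i$. Again $a,r\in\left]0,1\right]$ and $a(1+r)>1$. In the plane spanned by the $i$th axis and a flat axis, take the line orthogonal to the one chosen in (a). This exchanges $P_\ell$ and $\Id-P_\ell$ on the plane, and gives the same matrix $B$.

(c): Let $\ell$ be the $i$th axis. Then $\Lambda=a_i<-1/3$ is an eigenvalue, and $1-2\Lambda s+\Lambda s^2$ changes sign on $\left]-1,0\right[$.
\end{proof}

\begin{remark}
Suppose that $\gamma q_i\le1$ for all $i$, which is the step size range of \cite[Theorem~3]{CVY}. By Theorems~\ref{t:rate} and~\ref{t:div}, condition \eqref{P} is necessary and sufficient if some coordinate is flat, and \eqref{D1} is necessary and sufficient if some coordinate is fixed. If both kinds of coordinates occur, then no $\gamma>0$ works for all $f$, since a flat coordinate violates \eqref{D1}.
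\end{remark}

\begin{remark}
By \eqref{e:trdet}, $B$ has nonreal eigenvalues whenever $a+r>1$ and $\cos^2\theta=a/(a+r)^2$. This happens for $\gamma L>1$ in Corollary~\ref{c:DR}(i) below, and for $\gamma\mu<1$ in Corollary~\ref{c:FDR}. Acceleration thus persists well after the iterates start to spiral.
\end{remark}

\section{Convex Optimization Applications}\label{s:app}

We say that Algorithm~\ref{alg} \emph{fails} if the conclusion of Theorem~\ref{t:div} holds.

\subsection{Douglas-Rachford splitting}

\begin{corollary}\label{c:DR}
Let $h=0$.
\begin{enumerate}[(i)]
\item Let $g$ be a convex quadratic whose Hessian has largest eigenvalue $L$. If $\gamma L\le(1+\sqrt5)/2$, then $F(y_n)-F(x^\star)\le CR^2/(\gamma n^2)$ for every $f$ satisfying the Assumption. If $\gamma L>(1+\sqrt5)/2$ and the Hessian is singular, the algorithm fails.
\item Let $g$ be a convex quadratic restricted to a proper affine subspace of positive dimension, on which its Hessian has smallest eigenvalue $\mu$. If $\gamma\mu\ge(\sqrt5-1)/2$, the rates of Theorem~\ref{t:rate}(ii) hold. Otherwise the algorithm fails.
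\end{enumerate}
\end{corollary}

\begin{proof}
For $q_i=0$, \eqref{P} reads $(\gamma b_i)^2-\gamma b_i\le1$, and \eqref{D1} reads $(\gamma b_i)^2+\gamma b_i\ge1$. Apply Theorems~\ref{t:rate} and~\ref{t:div}.
\end{proof}

\subsection{Forward-Douglas-Rachford splitting}

Let $g$ be the indicator function of a proper affine subspace with direction $V\ne\{0\}$. Let $h$ be a convex quadratic whose Hessian leaves $V$ invariant. As in \cite{BA}, invariance can always be arranged by composing $h$ with the projector onto the subspace.

\begin{corollary}\label{c:FDR}
Let $\mu$ and $L$ be the extreme eigenvalues of the Hessian of $h$ on $V$. If
\[
\gamma\mu\ge\frac12\qquad\text{and}\qquad\gamma L\le\frac43,
\]
the rates of Theorem~\ref{t:rate}(ii) hold. Otherwise the algorithm fails. In particular, a step size that works for every $f$ exists if and only if $\mu>0$ and $L/\mu\le8/3$.
\end{corollary}

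\begin{proof}
For $b_i=0$, \eqref{D1} reads $\gamma q_i\ge1/2$ and \eqref{D2} reads $\gamma q_i\le4/3$. Their negations are cases (a) and (c) of Theorem~\ref{t:div}.
\end{proof}

\begin{remark}
Relaxation cannot lower the threshold $1/2$. Suppose that $\gamma\mu<1/2$, and use the update $\ox_{n+1}=w_n+\lambda(y_n-x_n)$ with any $\lambda>0$. In the proof of Theorem~\ref{t:div}(a), we have $r=1$ and $a>1/2$, and $B$ is replaced by $\Id-\lambda(\Id-B)$. The matrix $\Id-B$ has trace $1$ and determinant $a/(1+a)>1/3$. So the new eigenvalues $\Lambda$ are nonreal and satisfy $|\arg(1-\Lambda)|>\pi/6$.

The roots of $1-2\Lambda s+\Lambda s^2$ are $1\pm M$, where $1/(1-\Lambda)=1-1/M^2$. If neither lay in the open unit disc, then $1/M=p+\mathrm ip'$ with $|p|\le1/2$. The real part of $1/(1-\Lambda)$ would be at least $3/4+p'^2\ge\sqrt3|p'|$, and its imaginary part at most $|p'|$ in modulus. This contradicts the bound on the argument, so Lemma~\ref{l:gen} applies.
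\end{remark}

\subsection{The slow example of Davis and Yin}

The example of \cite{DY} studied in \cite[Section~6.4]{CVY} is an orthogonal sum of planar problems. In each plane,
\[
g=\iota_V,\qquad f=\iota_{V_1}+\tfrac\rho2\|\cdot\|^2,\qquad h=\tfrac12\|\cdot\|^2,
\]
where $V$ and $V_1$ are distinct lines and $\rho\ge0$. Here $w^\star=0$. Our constants do not depend on $f$, so we may apply Corollary~\ref{c:FDR} in each plane and sum. This gives
\[
(f+h)(y_n)\le\frac{C(1+\rho)\|\ox_1\|^2}{n^2}\qquad\text{for every }\gamma\in[1/2,4/3],
\]
whatever the angles between the lines. In contrast, let $\rho=0$ and $\gamma<1/2$, and let one angle equal $\arctan\sqrt{1-\gamma}$. By the proof of Theorem~\ref{t:div}(a), the iterates in that plane diverge exponentially from almost every initial point. Thus the condition $\gamma\le1/L$ alone does not ensure convergence, even within this family.

\begin{remark}
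We make no claim when $g$ or $h$ is not quadratic, or when their Hessians do not commute. Within Problem~\ref{prob}, the exact range remains open if there is no flat or fixed coordinate. Outside Corollary~\ref{c:FDR}, it is also open in general when $\gamma q_i>1$ for some $i$.
\end{remark}

\end{document}
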